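# Rejecting an Arm Without Knowing Why: Constrained Pareto Set Identification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Pareto Set identification, an arm is rejected because it is infeasible or because a feasible arm dominates it. We ask whether a learner that rejects arms with confidence $1-\delta$ can also tell which reason applies, using a comparable number of samples. In general it cannot. Consider $K$ Gaussian arms with at least two objectives, $m$ of which must exceed a threshold. Let $\rho$ be the smallest factor such that every $\delta$-correct algorithm can be replaced by one that also explains its rejections, with at most $\rho$ times as many samples on every instance. For $K\ge \max(2,m^2)$ and all $\delta\le 1/10$, we prove that, up to universal constants,
$$\rho\asymp\frac{1}{\log(1/\delta)}\left(\log\frac K\delta+\frac{m}{\log^3\big(e+m/\log(K/\delta)\big)}\right).$$
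The factor is bounded as $\delta\to0$, but is almost linear in $m$ at a fixed confidence level. The lower bound rests on instances where a pigeonhole argument rejects arms long before the reasons can be guessed with 51% accuracy. The upper bound is attained by a black-box reduction.

## 1. Introduction

In Pareto Set Identification (PSI), a learner samples a multivariate bandit to find the arms that no other arm beats on every objective (Auer et al., 2016). Motivated by clinical trials, Kone et al. (2025) added feasibility constraints, such as a minimal response on each of several markers. They defined two tasks. In cPSI, the learner returns the Pareto Set of the feasible arms. In e-cPSI, it must also label every other arm as infeasible or dominated.

One may expect the evidence against an arm to contain a reason for rejecting it. It need not. Suppose that two markers must be nonnegative and that some arm has mean $(1/2,1/2)$. Any arm whose two means sum to less than $1/4$ is then infeasible or dominated, but the sum does not say which. With many markers, one sum can support the same conclusion, and it is much cheaper to check than the individual coordinates. We determine how much a learner can save by rejecting arms without knowing why.

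### 1.1 Setting

There are $K\ge2$ arms, and arm $i$ has law $\mathcal N(\mu_i,I_d)$. A known nonempty polyhedron $P=\{x:\mathbf Ax\le b\}$ with $m$ constraints defines the feasible set $F=\{i:\mu_i\in P\}$.

We call $P$ *monotone* if $P+\mathbb R_+^d\subset P$, so that improving an arm never makes it infeasible. The main example is a set of minimal performance levels, as in both clinical datasets of Kone et al. (2025). After a translation, it is
$$P_m=\{x\in\mathbb R^d: x^c\ge0\text{ for all }c\le m\},\qquad 1\le m\le d .$$

Arm $j$ dominates arm $i$ if $\mu_i\le\mu_j$ coordinatewise and $\mu_i\ne\mu_j$. Let $\mathrm{SubOpt}$ be the set of arms dominated by a feasible arm, and let $O^*=F\setminus\mathrm{SubOpt}$.

**cPSI.** The correct answer is $O^*$.

**e-cPSI.** A correct answer is any partition $(O^*,S,I)$ of $[K]$ with $S\subset \mathrm{SubOpt}$ and $I\subset F^{\mathsf c}$.

Algorithms are sequential and may be randomized. An algorithm with stopping time $\tau$ is *$\delta$-correct* if $\mathbb P_{\boldsymbol\mu}(\tau<\infty,\text{ the answer is incorrect})\le\delta$ for all $\boldsymbol\mu\in(\mathbb R^d)^K$.

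**Definition 1.1.** The *explanation overhead* $\rho(P,K,\delta)$ is the infimum of the numbers $\rho>0$ with the following property. For every $\delta$-correct cPSI algorithm $\mathcal A$, there is a $\delta$-correct e-cPSI algorithm $\mathcal B$ such that $\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal B}]\le\rho\,\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}]$ for all $\boldsymbol\mu$.

### 1.2 Contributions

Throughout, $\delta\le1/10$ and
$$L=\log\frac1\delta,\qquad \ell=\log\frac K\delta,\qquad \psi(m,\ell)=\ell+\frac{m}{\log^3(e+m/\ell)} .$$
Our main result, Theorem 4.4, is that $\rho(P_m,K,\delta)\asymp\psi(m,\ell)/L$ whenever $d\ge2$ and $K\ge m^2$.

Section 3 gives the lower bound. It also shows that the characteristic time of e-cPSI does not detect this cost. Section 4 gives a matching reduction, which adds explanations to any cPSI algorithm using only its output and its pull counts. For $K<m^2$ our bounds need not match, but we show that an overhead polynomial in $d$ requires polynomially many arms.

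**Notation.** We write $x^c$ for the $c$-th coordinate of $x$, $\|x\|$ for its Euclidean norm, and $x_-=\max(-x,0)$ coordinatewise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2. Related Work

Unconstrained PSI was studied by Auer et al. (2016) and Crepon et al. (2024), among others. Katz-Samuels and Scott (2019) considered explanatory algorithms for a single constrained objective.

The closest work is that of Kone et al. (2025). They give characteristic times $T^*$ for cPSI and $T^*_{\mathcal M}$ for e-cPSI, following Garivier and Kaufmann (2016) and Degenne and Koolen (2019). These quantities describe the limit $\delta\to0$. They compare the two tasks in one five-arm experiment, where explanations read off their cPSI algorithm fail in 39% of runs, but they prove no separation. Definition 1.1 compares the tasks at the same, arbitrary, confidence level.

Simchowitz et al. (2017) showed that characteristic times can miss costs that arise at moderate confidence. The $\log K$ term in our result is of a known kind: the OR of $K$ noisy bits is cheaper to compute than the bits themselves (Feige et al., 1994). The term in $m$ has a different origin.

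Blanchard et al. (2018), building on Juditsky and Nemirovski (2002), studied testing whether a Gaussian mean lies in an $m$-dimensional orthant. At unit separation and constant error, they place the sample size between orders $m/\log^3m$ and $m$. This does not separate our two tasks, since a hard feasibility test may make both expensive. We construct instances where it makes only the explanation expensive.

We borrow the duality between moment matching and polynomial approximation, and the unbiased estimation of smooth surrogates, from Lepski et al. (1999) and Cai and Low (2011). See Wu and Yang (2020) for a survey and Kania et al. (2025) for recent uses in testing. Our fast cPSI algorithm is an intersection-union test (Berger, 1982), used for verification in the spirit of Karnin (2016).

## 3. On the Complexity of Explaining a Rejection

In this section $P=P_m$ and $d\ge2$. We put $m'=\min(m,\lfloor\sqrt K\rfloor)$.

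We use the characteristic time in its unnormalized form. Thus $T^*_{\mathcal M}(\boldsymbol\mu)$ is the least $\sum_iN_i$, over $N\in\mathbb R_+^K$, such that some answer is correct for every $\boldsymbol\lambda$ with $\frac12\sum_iN_i\|\lambda_i-\mu_i\|^2<1$.

**Theorem 3.1.** *Suppose $\ell\ge20$. There are a convex set $\mathcal H$ of instances and a number $T_0\in(0,\infty)$ with the following properties.*

1. *Some $\delta$-correct cPSI algorithm satisfies $\mathbb E_{\boldsymbol\mu}[\tau]\le T_0$ for all $\boldsymbol\mu\in\mathcal H$.*
2. *Every e-cPSI algorithm that is $\delta$-correct, even if only on $\mathcal H$, satisfies $\mathbb E_{\boldsymbol\mu}[\tau]\gtrsim T_0\,\psi(m',\ell)/L$ for some $\boldsymbol\mu\in\mathcal H$.*
3. *The instance in item 2 can be chosen so that $T^*_{\mathcal M}(\boldsymbol\mu)\,L\le T_0$.*

**Corollary 3.2.** *For all $K\ge2$ and $\delta\le1/10$, we have $\rho(P_m,K,\delta)\gtrsim\psi(m',\ell)/L$.*

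By item 3, no e-cPSI algorithm has a uniform guarantee of smaller order than $T^*_{\mathcal M}(\boldsymbol\mu)\,\psi(m',\ell)$.

The construction splits the constrained objectives into $p$ pairs, with one Pareto optimal arm per pair. If another arm is feasible and has a small total score, then one of its pairs is small, and the corresponding optimal arm dominates it. Checking the total is about $p$ times cheaper than checking one coordinate.

We then build two priors on arms with a small total. The first produces arms that are feasible and dominated. The second produces arms that are infeasible and undominated. Their moments agree up to a high degree, which makes them hard to distinguish.

The dependence on $m$ remains even if only a slight majority of the labels must be right.

**Proposition 3.3.** *There are universal constants $c_0,m_0>0$ such that the following holds for $m\ge m_0$ and $K\ge m^2$. There exist $\mathcal H$ and $T_0$ satisfying item 1 of Theorem 3.1, and a prior on $\mathcal H$, under which every procedure with*
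$$\mathbb E[\tau]\le c_0\,T_0\,\frac{m}{L\log^3m}$$
*gives a valid label to at most 51% of the rejected arms in expectation.*

These results are proved in Appendix A.

## 4. An Optimal Reduction from e-cPSI to cPSI

In this section $P$ is monotone and $\mathcal A$ is any $\delta$-correct cPSI algorithm.

### 4.1 Explaining from Pull Counts

**Amplification.** Run $\mathcal A$ independently $2r-1$ times, with $r=\lceil15\ell/L\rceil$. Let $\widehat O$ be a most frequent output, $N_i$ the total number of pulls of arm $i$, and $\tau'=\sum_iN_i$.

Let $\Gamma_i$ be the infimum of $\|y-\mu_i\|$ over all $y$ such that replacing $\mu_i$ by $y$ puts $i$ in $O^*$. It is finite because $P$ is monotone and nonempty. Whatever the internal logic of $\mathcal A$, the pull count of a rejected arm certifies a lower bound on $\Gamma_i$.

**Lemma 4.1.** *For every $\boldsymbol\mu$ and every arm $i$,*
$$\mathbb P_{\boldsymbol\mu}(\tau'<\infty,\ \widehat O\ne O^*)\le e^{-5\ell},\qquad \mathbb P_{\boldsymbol\mu}(\tau'<\infty,\ i\notin\widehat O,\ N_i\Gamma_i^2<\ell)\le e^{-2\ell}.$$

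**Feasibility Detection.** A *$\Psi$-test* takes any number $n\ge1$ of samples from $\mathcal N(x,I_d)$ and answers "feasible" or "infeasible". Its error probability must be at most $2e^{-2\ell}$ whenever $x\in P$ or $n\operatorname{dist}(x,P)^2\ge\Psi$.

**Lemma 4.2.** *Every polyhedron with $m$ constraints has a $\Psi$-test with $\Psi=20(m+\ell)$. The polyhedron $P_m$ has one with $\Psi\lesssim\psi(m,\ell)$.*

**Recommendation Rule.** By Lemma 4.1, a rejected arm that is not dominated lies at distance at least $\sqrt{\ell/N_i}$ from $P$, with high probability. We test feasibility at that resolution. If the test finds no violation, we label the arm dominated, without comparing it with any other arm.

> **Algorithm 1: Explain($\mathcal A$)**
>
> 1. Run the amplification to obtain $\widehat O$ and $N_1,\dots,N_K$.
> 2. For each $i\notin\widehat O$ with $N_i\ge1$, apply a $\Psi$-test to $\lceil\Psi N_i/\ell\rceil$ fresh samples of arm $i$.
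> 3. Let $\widehat I$ be the arms declared infeasible and $\widehat S=[K]\setminus(\widehat O\cup\widehat I)$. Return $(\widehat O,\widehat S,\widehat I)$.

### 4.2 Sample Complexity Guarantees

**Theorem 4.3.** *Algorithm 1 is $\delta$-correct for e-cPSI. For every $\boldsymbol\mu$, its stopping time satisfies*
$$\mathbb E_{\boldsymbol\mu}[\tau]\le\frac{31(2\ell+\Psi)}{L}\,\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}].$$

In particular, $\rho(P,K,\delta)\lesssim(m+\ell)/L$ for every monotone polyhedron. For thresholds, Theorem 4.3, Lemma 4.2 and Corollary 3.2 together give our main result.

**Theorem 4.4.** *For $d\ge2$, $1\le m\le d$, $K\ge\max(2,m^2)$ and $\delta\le1/10$,*
$$\rho(P_m,K,\delta)\asymp\frac{\psi(m,\ell)}{L}.$$

In this range, explanations cost a bounded factor exactly when $\log(1/\delta)$ is at least of order $m+\log K$. For $\delta=0.1$ and $K=m^2$, the factor is of order $m/\log^3m$.

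A second reduction is better when there are few arms.

**Proposition 4.5.** *For every monotone $P$, we have $\rho(P,K,\delta)\lesssim K^2(\ell+\log d)/L$.*

Lemma 4.2 is proved in Appendix C, and the other statements in Appendix B.

## 5. Conclusion and remarks

Evidence that an arm is not optimal may say almost nothing about the reason. For threshold constraints and $K\ge m^2$, we determined the resulting overhead at every confidence level. It is attained by rerunning the given algorithm and adding one feasibility test per rejected arm.

The constants in our proofs are large, so the results describe growth rates and do not predict the cost of small trials. The exact order for $K<m^2$ remains open. Our reductions also assume monotone constraints and Gaussian noise.

## A. Lower Bounds

### A.1 Instances with a cheap decision

Fix a scale $s\in(0,1/d]$ and an integer $p$ with $p=1$ or $2\le p\le m'/2$. Then $K\ge\max(2p,p^2)$ and $2p\le d$.

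For $j\le p$, let $B_j=\{2j-1,2j\}$. Let $v_j\in\mathbb R^d$ equal $1/2$ on $B_j$ and $3d$ elsewhere. Define
$$\mathcal X=\Big\{x\in[-1,d]^d:\ \sum_{c\le2p}x^c\le p/8\Big\},$$
with the extra requirement $x^1\le0$ when $p=1$. Let $\mathcal H$ be the convex set of instances with $\mu_j=sv_j$ for $j\le p$ and $\mu_i\in s\mathcal X$ for $i>p$. Put
$$T_0=\frac{3400\,KL}{p\,s^2}.$$

**Lemma A.1.** *On $\mathcal H$ we have $O^*=[p]$. Some cPSI algorithm is $\delta$-correct on all instances and has expected cost at most $T_0$ on $\mathcal H$.*

*Proof.* **Step 1: a linear certificate.** For an arbitrary instance, write $x_i=\mu_i/s$ and consider the following inequalities.

- (a) $x_j^c>1/4$ for $j\le p$ and $c\in B_j$.
- (b) $x_j^c>2d$ for $j\le p$ and $c\notin B_j$, and $x_i^c<2d$ for all other pairs $(i,c)$.
- (c) $\sum_{c\le2p}x_i^c<p/4$ for $i>p$.
- (d) If $p=1$, then $x_i^1<1/4$ for $i>1$.

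They hold on $\mathcal H$. We claim that they imply $O^*=[p]$. By (a) and (b), the arms in $[p]$ are feasible and do not dominate one another.

Let $i>p$ be feasible. By (c), its coordinates on some $B_j$ sum to less than $1/4$. Each of the two is then less than $1/4$. For $p\ge2$ this holds because both are nonnegative, and for $p=1$ it follows from (d) and $x_i^1\ge0$. Hence $j$ dominates $i$. By transitivity, $i$ dominates no arm of $[p]$. This proves the claim.

**Step 2: verification.** Write each inequality as $\langle w,\mu_i\rangle>\beta$ with $\|w\|=1$. On $\mathcal H$ it holds with slack at least $\gamma$, where $\gamma=s/4$ for (a) and (d), $\gamma=sd$ for (b), and $\gamma=s\sqrt{p/128}$ for (c). In all cases $\gamma\le1$.

To verify the inequality, draw fresh samples $X_t$ of arm $i$ until
$$\sum_{t\le n}\Big(\gamma(\langle w,X_t\rangle-\beta)-\frac{\gamma^2}2\Big)\ge L .$$
The algorithm verifies the inequalities one after another and then returns $[p]$.

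If $O^*\ne[p]$, some inequality is false. For that inequality, the exponential of the sum is a nonnegative supermartingale. By Ville's inequality, its verification ends with probability at most $\delta$. So the algorithm is $\delta$-correct.

**Step 3: cost.** On $\mathcal H$, the sum is Gaussian with mean at least $n\gamma^2/2$ and variance $n\gamma^2$. For $n\ge4L/\gamma^2$, it is below $L$ with probability at most $e^{-n\gamma^2/32}$. A verification thus takes at most $1+(4L+32)/\gamma^2\le19L/\gamma^2$ samples in expectation. The total is at most
$$\frac{19L}{s^2}\Big(32p+\frac Kd+\frac{128K}p+16K\,\mathbb 1_{p=1}\Big)\le\frac{19\cdot177\,KL}{ps^2}\le T_0.\qquad\square$$

This algorithm may never stop outside $\mathcal H$. If stopping elsewhere is desired, one can alternate its pulls with those of any other cPSI algorithm, both run at level $\delta/2$, and return the first answer. This changes $T_0$ by a constant factor.

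Define
$$\mathcal X_0=\mathcal X\cap P_m,\qquad \mathcal X_1=\Big\{x\in\mathcal X:\max_{c\in B_j}x^c\ge1\text{ for all }j\le p\Big\}.$$
Consider an instance of $\mathcal H$. An arm with $x_i\in\mathcal X_0$ is feasible, so it must be put in $S$. An arm with $x_i\in\mathcal X_1$ is dominated by no arm of $O^*=[p]$, hence by no feasible arm, so it must be put in $I$.

### A.2 Two priors that hide the reason

**Lemma A.2.** *Let $k\ge1$ be an integer and $R=6000k^2$. There are probability measures $\pi_0$ on $\{(0,0)\}\cup[1,R]^2$ and $\pi_1$ on $\{(1,-1),(-1,1)\}\cup[1,R]^2$ whose moments agree up to total degree $k$. Under each, the sum of the two coordinates has mean at most $1/16$.*

*Proof.* All polynomials below have degree at most $k$. Put $M=1000$ and $J=[M+1,R]$.

**Step 1: one variable.** Every $y\in[-1,1]$ lies within distance $|J|/(4k^2)$ of $J$. The extremal property of Chebyshev polynomials gives, for every polynomial $h$,
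$$|h(y)|\le\cosh\Big(k\operatorname{arccosh}\big(1+\tfrac1{2k^2}\big)\Big)\max_J|h|\le\cosh(1)\max_J|h|\le2\max_J|h|. \tag{1}$$

Suppose $|h(t)|\le\alpha+\beta(t-1)$ on $[1,R]$, and put $\omega=2\alpha/M+\beta$. The polynomial $h_1(t)=(h(t)-h(1))/(t-1)$ is bounded by $\omega$ on $J$, so $|h_1(0)|\le2\omega$ by (1). The polynomial $h_2(t)=(h_1(t)-h_1(0))/t$ is then bounded by $3\omega/M$ on $J$, so $|h_2(-1)|\le6\omega/M$. These two bounds read
$$|h(1)-h(0)|\le2\omega,\qquad |h(1)-2h(0)+h(-1)|\le12\omega/M. \tag{2}$$

**Step 2: two variables.** Suppose $|q(x,y)|\le x+y$ on $[1,R]^2$. Define
$$\begin{aligned}D_1&=q(1,1)-2q(0,1)+q(-1,1),\\ D_2&=q(1,1)-2q(1,0)+q(1,-1),\\ D_{12}&=q(1,1)-q(0,1)-q(1,0)+q(0,0).\end{aligned}$$
Applying (2) with $\alpha=2$ and $\beta=1$ gives $|D_1|,|D_2|\le24/M$.

For $y\in[1,R]$, apply (2) to $q(\cdot,y)$ with $\alpha=1+y$ and $\beta=1$. This gives
$$|q(1,y)-q(0,y)|\le3+4(y-1)/M .$$
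Applying (2) to this polynomial in $y$ gives $|D_{12}|\le20/M$. The linear functional
$$\Lambda(q)=\tfrac12q(1,-1)+\tfrac12q(-1,1)-q(0,0)=\tfrac12(D_1+D_2)-D_{12}$$
therefore satisfies $|\Lambda(q)|\le44/M\le1/16$.

**Step 3: duality.** Embed the polynomials in $C([1,R]^2)$ by $q\mapsto q/(x+y)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[1,R]^2$ such that $\Lambda(q)=\int q\,d\nu$ for all $q$, and $\int(x+y)\,d|\nu|\le1/16$.

Since $\Lambda(1)=0$, the measures $\nu_+$ and $\nu_-$ have the same mass $w$. Writing $[z]$ for the point mass at $z$, take
$$\pi_0=\frac{[(0,0)]+\nu_+}{1+w},\qquad \pi_1=\frac{\frac12[(1,-1)]+\frac12[(-1,1)]+\nu_-}{1+w}.\qquad\square$$

Given priors $\Pi_0,\Pi_1$ on $\mathbb R^d$, let $Q_b^n$ be the law of $n$ samples of an arm with mean $sx$, where $x\sim\Pi_b$ is drawn once.

**Lemma A.3.** *Suppose $R\le p$. Under $\Pi_b$, let the blocks $B_1,\dots,B_p$ be independent with law $\pi_b$, and let all other coordinates be zero. If $ns^2\le k/(160R^2)$, then for $b\in\{0,1\}$,*
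$$\Pi_b(\mathcal X_b^{\mathsf c})\le e^{-p/(512R^2)},\qquad \mathrm{KL}(Q_b^n\,\|\,Q_{1-b}^n)\le pe^{-k}.$$

*Proof.* Since $R\le d$, the only condition of $\mathcal X_b$ that can fail is $\sum_{c\le2p}x^c\le p/8$. The block sums lie in $[0,2R]$ and have mean at most $1/16$. Hoeffding's inequality gives the first bound.

For the second bound, $\sqrt n$ times the sample mean is a sufficient statistic, and its blocks are independent. It suffices to bound the divergence on one block by $e^{-k}$.

Scale $\pi_0,\pi_1$ by $s\sqrt n$ and subtract their common mean. The resulting centered measures $\tilde\pi_0,\tilde\pi_1$ still match up to degree $k$. They are supported where $\|\theta\|^2\le8R^2ns^2\le k/20$. The block has density
$$f_b(y)=\int e^{\langle\theta,y\rangle-\|\theta\|^2/2}\,d\tilde\pi_b(\theta)$$
with respect to the standard Gaussian measure $\phi$, and $f_b\ge e^{-k/40}$ by Jensen's inequality.

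Put $\zeta=\tilde\pi_0-\tilde\pi_1$. In the expansion of the exponential below, the terms of degree at most $k$ vanish, so
$$\int(f_0-f_1)^2d\phi=\iint e^{\langle\theta,\theta'\rangle}\,d\zeta\,d\zeta\le4\sum_{j>k}\frac{(k/20)^j}{j!}\le4\sum_{j>k}\Big(\frac e{20}\Big)^j\le\Big(\frac e{20}\Big)^k .$$
Hence $\mathrm{KL}\le\chi^2\le e^{k/40}(e/20)^k\le e^{-k}$ in both directions. $\square$

### A.3 From one arm to all arms

**Lemma A.4.** *Let $\ell\ge20$. Suppose two priors satisfy $\Pi_b(\mathcal X_b^{\mathsf c})\le e^{-2\ell}$ and $\mathrm{KL}(Q_b^n\|Q_{1-b}^n)\le\ell/100$ for $b\in\{0,1\}$. Then every e-cPSI algorithm that is $\delta$-correct on $\mathcal H$ has $\mathbb E_{\boldsymbol\mu}[\tau]\ge Kn/16$ for some $\boldsymbol\mu\in\mathcal H$. The instance can be chosen with $\mu_i/s$ in the support of $\Pi_0$ or $\Pi_1$ for each $i>p$.*

*Proof.* Let $K'=K-p\ge K/2$. Independently for each $i>p$, draw a uniform bit $\xi_i$, draw $x_i\sim\Pi_{\xi_i}$, and set $\mu_i=sx_i$. Generate the sample sequence of every arm in advance.

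The event $\mathcal G=\{x_i\in\mathcal X_{\xi_i}\text{ for all }i>p\}$ has probability at least $1-Ke^{-2\ell}\ge1-\delta^2$. On $\mathcal G$, the only correct answer has $I=\{i:\xi_i=1\}$. Let $\hat\xi$ be the indicator vector of the returned set $\widehat I$. Then
$$\mathbb P(\tau<\infty,\ \hat\xi\ne\xi)\le\delta+\delta^2\le1.1\,\delta. \tag{3}$$

**Step 1: most arms stay ambiguous for $n$ pulls.** For one arm, let $Z_t=dQ_1^t/dQ_0^t$ and $H=\{\max_{t\le n}Z_t>e^{\ell/2}\}$. Ville's inequality gives $Q_0^n(H)\le e^{-\ell/2}$. The data-processing inequality then gives
$$\ell/100\ge Q_1^n(H)\,\ell/2-\log2,$$
so $Q_1^n(H)\le0.09$. The same argument applies with $0$ and $1$ exchanged.

Call an arm *clear* if $\max_{t\le n}|\log Z_t|>\ell/2$. Each arm is clear with probability at most $0.09+e^{-10}\le0.1$. By Markov's inequality, more than $K'/2$ arms are clear with probability at most $0.2$.

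Let $D$ be the event that $\tau\le K'n/4$ and that at least $K'/4$ arms $i>p$ have $|\log Z|\le\ell/2$ at their final pull count. If $\tau\le K'n/4$, at most $K'/4$ arms receive more than $n$ pulls. Therefore
$$\mathbb P(\tau\le K'n/4)\le\mathbb P(D)+0.2 .$$

**Step 2: stopping with ambiguous arms causes errors.** The event $D$ is determined by the observed history and the internal randomness of the algorithm. Given these, the bits $\xi_i$ are independent, because both the prior and the likelihood factor over arms.

If an arm has $|\log Z|\le\ell/2$, each value of its bit has posterior probability at least $e^{-\ell/2}/2$. Since $K=\delta e^\ell$, the posterior probability that $\hat\xi=\xi$ is, on $D$, at most
$$\exp(-K'e^{-\ell/2}/8)\le\exp(-\delta e^{\ell/2}/16)\le e^{-100\delta}\le1-9\delta .$$
By (3), $\mathbb P(D)\le1.1/9$.

The event $\mathcal G\cap\{\tau>K'n/4\}$ thus has probability at least $1-0.01-0.2-1.1/9>1/2$. Hence $\mathbb E[\tau\mathbb 1_{\mathcal G}]>Kn/16$, which gives the required instance. $\square$

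### A.4 Proofs of the results of Section 3

*Proof of Theorem 3.1.* Item 1 is Lemma A.1. Whenever Lemma A.4 applies, it gives an instance with
$$\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{T_0}\ge\frac{p\,ns^2}{54400\,L}. \tag{4}$$
We use two constructions. Each fixes the product $ns^2$, and we take $n$ large enough that $s\le1/d$.

**Construction 1.** Take $p=1$ and $ns^2=\ell/100$. Let $\Pi_0$ and $\Pi_1$ be the point masses at $0\in\mathcal X_0$ and $(-1,1,0,\dots,0)\in\mathcal X_1$. Both divergences equal $ns^2$, so Lemma A.4 applies. The right side of (4) is of order $\ell/L$.

**Construction 2.** Take $p=\lfloor m'/2\rfloor$, provided that $p\ge e^{u_0}\ell$ for a universal constant $u_0\ge6$. Put
$$u=\log(p/\ell),\qquad k=\lceil u\rceil+5,\qquad R=6000k^2,\qquad ns^2=\frac k{160R^2}.$$
Choose $u_0$ so that $e^u\ge1024R^2$ for all $u\ge u_0$. Then $R\le p$, $e^{-p/(512R^2)}\le e^{-2\ell}$ and $pe^{-k}\le\ell/100$. Lemmas A.3 and A.4 apply. Since $k\le2u$ and $m'\le3p$, the right side of (4) is of order
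$$\frac p{k^3L}\gtrsim\frac{m'}{L\log^3(e+m'/\ell)} .$$

If Construction 2 is unavailable, then $m'\lesssim\ell$, so $\psi(m',\ell)\lesssim\ell$. In all cases, the better construction gives item 2.

**The characteristic time.** In the instance obtained, the condition $\sum_{c\le2p}x_i^c\le p/8$ allows at most $p/16$ blocks in $[1,R]^2$. So an arm of $S$ has at least $15p/16$ zero blocks, and an arm of $I$ is at distance at least $s\sqrt{15p/16}$ from $P_m$. Both statements also hold in Construction 1.

Take $N_j=32/s^2$ for $j\le p$ and $N_i=64/(ps^2)$ for $i>p$. Suppose $\frac12\sum_iN_i\|\lambda_i-\mu_i\|^2<1$. Then arms in $[p]$ move by less than $s/4$, and the others by less than $s\sqrt{p/32}$. We check the three kinds of arms.

- Arms in $[p]$ stay feasible and do not dominate one another.
- Arms in $I$ stay infeasible.
- For an arm in $S$, fewer than $p/2$ blocks move by $s/4$ or more. Some zero block $B_j$ therefore stays below $s/4$, and arm $j$ still dominates the arm.

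The answer thus remains correct for $\boldsymbol\lambda$. Hence $T^*_{\mathcal M}(\boldsymbol\mu)\le96K/(ps^2)\le T_0/L$. $\square$

*Proof of Corollary 3.2.* For $\ell\ge20$, apply Theorem 3.1. For $\ell<20$ we have $m'\le e^{10}$, so it suffices to show $\rho\ge1$.

Every $\delta$-correct e-cPSI algorithm is also $\delta$-correct for cPSI. If $\rho<1$, we could iterate Definition 1.1, starting from the algorithm of Lemma A.1. This would give a $\delta$-correct algorithm with $\mathbb E_{\boldsymbol\mu}[\tau]<1/2$ on some instance, and hence $\mathbb P(\tau=0)>1/2$.

However, the behavior of an algorithm before its first sample does not depend on the instance. Two instances with different $O^*$ give $\mathbb P(\tau=0)\le2\delta$, a contradiction. $\square$

*Proof of Proposition 3.3.* Take $p=\lfloor m/2\rfloor$, $k=\lceil\log p\rceil+10$ and $ns^2=k/(160R^2)$, with $s\le1/d$. For large $m$, Lemma A.3 applies and gives $\Pi_b(\mathcal X_b^{\mathsf c})\le0.001$. By Pinsker's inequality, $Q_0^n$ and $Q_1^n$ are within $0.005$ in total variation. After conditioning each $\Pi_b$ on $\mathcal X_b$, they are within $0.01$.

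Draw the instance as in Lemma A.4 from the conditioned priors. It lies in $\mathcal H$, and $\xi_i$ determines the only valid label of arm $i$.

Let $N_i$ be the final pull count of arm $i$. For each $b$, the event $\{N_i\le n,\ \hat\xi_i=b\}$ depends on arm $i$ only through its first $n$ samples. Therefore
$$\mathbb P(\hat\xi_i=\xi_i)\le0.505+\mathbb P(N_i>n).$$
If $\mathbb E[\tau]\le Kn/400$, then $\sum_i\mathbb P(N_i>n)\le K/400\le0.005K'$. The expected fraction of valid labels is then at most $0.51$. Finally, $Kn/400\gtrsim T_0\,m/(L\log^3m)$. $\square$

## B. Analysis of the Reductions

*Proof of Lemma 4.1.* If all runs stop and $\widehat O\ne O^*$, then at least $r$ runs are wrong. As $\delta\le1/10$, this has probability at most $(4\delta)^r\le\delta^{r/3}\le e^{-5\ell}$.

For the second bound, let $\boldsymbol\lambda$ be obtained by replacing $\mu_i$ with a point $y$ such that $i\in O^*(\boldsymbol\lambda)$. Put $\gamma=\|y-\mu_i\|$ and
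$$E=\{\tau'<\infty,\ i\notin\widehat O,\ N_i\gamma^2<\ell\}.$$
The first bound gives $\mathbb P_{\boldsymbol\lambda}(E)\le e^{-5\ell}$.

Let $Z_t$ be the likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\lambda$ after $t$ pulls, and let $N_i(t)$ be the pull count of arm $i$ at that time. Under $\boldsymbol\lambda$, the process $Z_t^2e^{-N_i(t)\gamma^2}$ is a nonnegative martingale with mean one. Optional stopping gives $\mathbb E_{\boldsymbol\lambda}[Z_{\tau'}^2\mathbb 1_E]\le e^\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{\boldsymbol\mu}(E)=\mathbb E_{\boldsymbol\lambda}[Z_{\tau'}\mathbb 1_E]\le\sqrt{e^{\ell}e^{-5\ell}}=e^{-2\ell}.$$
As $\gamma$ decreases to $\Gamma_i$, the events $E$ increase to the event in the statement. $\square$

*Proof of Theorem 4.3.* **Correctness.** Suppose the algorithm stops and $\widehat O=O^*$. Consider an arm $i\notin O^*$.

**Case 1: $i$ is feasible.** Then $i\in\mathrm{SubOpt}$. It is mislabeled only if the test errs, which has probability at most $2e^{-2\ell}$.

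**Case 2: $i$ is infeasible and in $\mathrm{SubOpt}$.** Both labels are valid.

**Case 3: $i$ is infeasible and not in $\mathrm{SubOpt}$.** Let $y$ be the projection of $\mu_i$ on $P$. The coordinatewise maximum of $y$ and $\mu_i$ lies in $P$ and is at least as close to $\mu_i$. By uniqueness of the projection, $y\ge\mu_i$.

A feasible arm dominating $y$ would also dominate $\mu_i$. So replacing $\mu_i$ by $y$ puts $i$ in $O^*$, and $\Gamma_i\le\operatorname{dist}(\mu_i,P)$.

Outside the second event of Lemma 4.1, we therefore have $N_i\operatorname{dist}(\mu_i,P)^2\ge\ell$. The test then uses $n$ fresh samples with $n\operatorname{dist}(\mu_i,P)^2\ge\Psi$. Overall, the arm is mislabeled with probability at most $3e^{-2\ell}$.

The total error probability is at most $e^{-5\ell}+3Ke^{-2\ell}\le4\delta^2/K\le\delta$.

**Cost.** For $N_i\ge1$ we have $\lceil\Psi N_i/\ell\rceil\le(1+\Psi/\ell)N_i$. Hence $\tau\le(2+\Psi/\ell)\tau'$. The claim follows from
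$$\mathbb E_{\boldsymbol\mu}[\tau']=(2r-1)\,\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}]\le\frac{31\ell}{L}\,\mathbb E_{\boldsymbol\mu}[\tau_{\mathcal A}].\qquad\square$$

*Proof of Proposition 4.5.* Run the amplification. If $\tau'=0$, label all rejected arms infeasible. Otherwise put $\gamma^2=\ell/(K\tau')$ and draw $\lceil32(2\ell+\log(2Kd))/\gamma^2\rceil$ fresh samples of every arm.

Label a rejected arm $i$ dominated if some $j\in\widehat O$ has $\hat\mu_j^c-\hat\mu_i^c>\gamma/2$ for all $c$. Label it infeasible otherwise. The total cost is $\lesssim K^2\tau'(\ell+\log d)/\ell$, which gives the stated overhead.

With probability at least $1-e^{-2\ell}$, every coordinate is estimated within $\gamma/4$. Assume this, and assume $\widehat O=O^*$. Then every label "dominated" is valid.

Suppose a feasible arm $i$ is labeled infeasible and $\tau'>0$. For each $j\in O^*$, there is a coordinate $c_j$ with $\mu_j^{c_j}-\mu_i^{c_j}\le\gamma$. Raise these at most $K-1$ coordinates of $\mu_i$ by slightly more than $\gamma$. The new point is feasible and is not below any arm of $O^*$, hence not below any other feasible arm. Thus $\Gamma_i^2\le(K-1)\gamma^2$, and $N_i\Gamma_i^2<\ell$. The last inequality also holds when $\tau'=0$.

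By Lemma 4.1, the error probability is at most $e^{-5\ell}+(K+1)e^{-2\ell}\le\delta$. $\square$

## C. Feasibility Tests

*Proof of Lemma 4.2.* We use Gaussian concentration in the following form. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $2\sqrt\ell$ or more, in a given direction, with probability at most $e^{-2\ell}$.

**General polyhedra.** Let $\bar X$ be the sample mean. The distance to $P$ depends only on the projection on the row space of $\mathbf A$, which has dimension at most $m$. So, with probability at least $1-e^{-2\ell}$,
$$\sqrt n\,|\operatorname{dist}(\bar X,P)-\operatorname{dist}(x,P)|<\sqrt m+2\sqrt\ell .$$
Answer "infeasible" when $\sqrt n\operatorname{dist}(\bar X,P)>\sqrt m+2\sqrt\ell$. This is a $\Psi$-test for $\Psi=20(m+\ell)\ge4(\sqrt m+2\sqrt\ell)^2$.

**Thresholds.** Put $u=\log(m/\ell)$. If $u\le6$, the previous test has $\Psi\lesssim\ell$. Assume $u>6$.

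The first $m$ coordinates of $\sqrt n\bar X$ form a vector $X\sim\mathcal N(\theta,I_m)$, with $\|\theta_-\|^2=n\operatorname{dist}(x,P_m)^2$. Set
$$t=\sqrt{2u},\qquad a=u^{3/2}/512,\qquad V=2e^{u/4}.$$

**Step 1: a score for one coordinate.** The function $G(z)=\cos\sqrt{az}$ is entire. For $y\ge0$ we have $|G(y)|\le1$. For $y<0$ we have $G(y)=\cosh\sqrt{a|y|}\ge a^2y^2/24$.

Let $Z,Z'$ be independent standard normal variables, and put $W=Z+\mathrm iZ'$. Define $g(y)=\mathbb E\,G(y+\mathrm iZ')$, which is real by symmetry. The law of $W$ is rotation invariant, so the mean value property gives
$$\mathbb E\,g(y+Z)=\mathbb E\,G(y+W)=G(y).$$

Next, $|G(z)|\le\exp\sqrt{a(|z|-\operatorname{Re}z)/2}$. For $z=y+W$ we have $(|z|-\operatorname{Re}z)/2\le y_-+|W|$. Also $2\sqrt{aw}\le w^2/4+2a^{2/3}$ for $w\ge0$, and $\mathbb Ee^{|W|^2/4}=2$. For $y\ge-2t$, it follows that
$$\mathbb E\,g(y+Z)^2\le\mathbb E|G(y+W)|^2\le2\exp\big(2\sqrt{2at}+2a^{2/3}\big)\le V .$$

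Let $\bar g$ be $g$ clipped to $[-V,V]$. Since $|g-\bar g|\le g^2/V$,
$$|\mathbb E\,\bar g(y+Z)-G(y)|\le1\qquad\text{for }y\ge-2t. \tag{5}$$

**Step 2: the test.** Define
$$U_1=\|(X+t\mathbf 1)_-\|,\qquad U_2=\sum_{c\le m}\bar g(X^c).$$
Answer "infeasible" if $U_1>3\sqrt\ell$ or $U_2>3m$.

The statistic $U_1$ is convex and 1-Lipschitz in $X$. By Hoeffding's inequality, $U_2$ deviates from its mean by $m$ or more, in a given direction, with probability at most
$$e^{-m/(2V^2)}=e^{-\ell e^{u/2}/8}\le e^{-2\ell}.$$

**Step 3: feasible means.** If $\theta\ge0$, then $\mathbb EU_1^2\le m\,\mathbb E(Z+t)_-^2\le me^{-t^2/2}=\ell$. By (5), $\mathbb EU_2\le2m$. The error probability is thus at most $2e^{-2\ell}$.

**Step 4: distant means.** Suppose
$$\|\theta_-\|^2\ge\Psi:=100\,\ell+168\,m/a^2 .$$
If $\|(\theta+t\mathbf 1)_-\|\ge5\sqrt\ell$, Jensen's inequality gives $\mathbb EU_1\ge5\sqrt\ell$, and the error probability is at most $e^{-2\ell}$.

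Otherwise, consider the coordinates with $\theta^c<-2t$. There are at most $25\ell$ of them, and their squares sum to at most $100\ell$. They contribute at least $-25\ell V\ge-m$ to $\mathbb EU_2$. Applying (5) to the other coordinates gives
$$\mathbb EU_2\ge-3m+\frac{a^2}{24}\big(\|\theta_-\|^2-100\ell\big)\ge4m .$$
The error probability is again at most $e^{-2\ell}$.

Finally, $a^2=2^{-18}u^3$ and $\log(e+m/\ell)\le2u$, so $\Psi\lesssim\psi(m,\ell)$. $\square$
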